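# Exponential Delay of Group Formation by Partner Choice under Biased Initial Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who judge one another privately by the Kandori norm are known to split into two exclusive groups. We ask what happens when a donor chooses his recipient, giving weight $1+\varepsilon$ to those he regards as good and $1-\varepsilon$ to the others, with $|\varepsilon|$ bounded away from 1. All $N$ players observe every game without error, and initial opinions are independently good with a fixed probability $p$. For $p\ne1/2$ we prove that, with high probability, the time $T$ of the split satisfies $\log T\asymp\log N+\varepsilon^2N$. Thus any fixed nonzero preference delays the split exponentially. For $p=1/2$ the time remains polynomial. For $p\neq1/2$ and $\log N\ll\log t\ll\varepsilon^2N$, the society at round $t$ has no macroscopic in-group favoritism. It is divided along asymptotically $\sqrt{\kappa N/\log t}$ different lines, with an explicit $\kappa$.

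---

People help those of whom they think well, and form their opinions by watching who helps whom. This mechanism, indirect reciprocity, can sustain cooperation among strangers [1]. It can also divide a society. Oishi, Shimada and Ito [2] showed that privately held opinions under the Kandori norm [3], also called stern judging, end in two groups that cooperate only internally. The sizes of the groups are in the ratio $p:1-p$, where $p$ is the initial trust probability.

Later studies examined the robustness of this split. Assessment errors and missed observations can disorder the opinions [4,5]. Simulations and a mean-field analysis indicate that missing links do so as well [6]. In the limit of rare errors, all divisions into two groups become equally likely [7]. In each of these settings, the disorder comes from observers who see or judge a game differently.

Here we keep observation perfect and ask about another assumption, namely that opinions have no influence on who meets whom. One might expect a preference for friends to hasten the split. We show that for $p\ne1/2$ it postpones the split for an exponentially long time, and we determine the structure that appears in the meantime.

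Homophily has been found to impede structural balance in a different model, based on attributes and triads [8]. Our mechanism is closer to Levene's coexistence through niches [9]. In two-type voter models, imposed site preferences make consensus exponentially slow [10], as proved by Borile et al. [11]. Moran processes in which each type spreads on its own graph have also been studied [12]. In our problem the niches are generated by the opinions, there are initially $N$ types, and we obtain the sharp asymptotics of their number.

We consider $N$ players. Let $\sigma_{ij}=+1$ if $i$ regards $j$ as good, and $\sigma_{ij}=-1$ otherwise. Initially all entries are independent and equal $+1$ with probability $p\in(0,1)$. In each round a donor $d$ is drawn uniformly. He chooses a recipient $r\ne d$ with probability proportional to $1+\varepsilon\sigma_{dr}$, and cooperates exactly when $\sigma_{dr}=+1$. Every player $i$ then applies the Kandori norm,
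$$\sigma_{id}\leftarrow\sigma_{ir}\sigma_{dr}.\tag{1}$$
The model of [2] is the case $\varepsilon=0$.

Throughout, $p$ is fixed, $\mu=2p-1$ and $N\to\infty$. The preference may depend on $N$, subject to $|\varepsilon|\le\varepsilon_0<1$. Positive constants $c,C$ depend only on $p$ and $\varepsilon_0$ unless a subscript is shown. "With high probability" (whp) means with probability tending to one.

Each column of $\sigma$ divides the society into those who approve of a player and those who do not. We call this division, that is, the column up to sign, a *cleavage*. Let $M(t)$ be the number of distinct cleavages at round $t$, and let $T$ be the first round with $M=1$. From then on there are two opinion groups. Once everyone has been a donor, they are the exclusive groups of [2], and whp their size ratio is asymptotically $p:1-p$ for every $\varepsilon$. What partner choice changes is the time needed to reach them.

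**Theorem 1.** *The following hold whp.*

*(a) If $p\ne1/2$, then $c(\log N+\varepsilon^2N)\le\log T\le C(\log N+\varepsilon^2N)$.*

*(b) If $p\ne1/2$, $\varepsilon\to0$ and $\varepsilon^2N\gg\log N$, then*
$$\log T=(1+o(1))\,2p(1-p)(2p-1)^2\,\varepsilon^2N.$$

*(c) If $p=1/2$, then $T\le N^C$.*

For $p\ne1/2$, groups therefore form in polynomial time exactly when $|\varepsilon|=O(\sqrt{\log N/N})$.

To describe the society before the split, let $\rho$ be the unique root in $(-1,1)$ of
$$q(x)=\varepsilon\mu x^2+(1-\varepsilon)x-\mu.$$
It exists because $q(\pm1)=\pm(1-\varepsilon)(1\mp\mu)$. Put
$$\lambda=1+\varepsilon\mu\rho,\qquad 
\gamma=\frac{2\varepsilon^2\rho^2(1-\mu^2)}{\lambda^2(1+\varepsilon\rho^2)},\qquad 
v=\frac{2(1+2\varepsilon\rho^2+\varepsilon^2\rho^2)}{(1+\varepsilon\rho^2)^2},\qquad 
\kappa=\frac\gamma v .$$
Since $|\rho|\ge|\mu|/3$, we have $\kappa\asymp\gamma\asymp\varepsilon^2$ when $p\ne1/2$. If also $\varepsilon\to0$, then $\kappa\sim\varepsilon^2\mu^2(1-\mu^2)$.

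**Theorem 2.** *Let $p\ne1/2$, and let $t=t_N$ satisfy $\log N\ll\log t\ll\varepsilon^2N$. Then whp*
$$M(t)=(1+o(1))\sqrt{\frac{\kappa N}{\log t}}.$$
*Moreover, whp there are signs $\tau_j$ such that, uniformly over all sets $I,J$ of players,*
$$\sum_{i\in I,\,j\in J}\bigl(\sigma_{ij}(t)-\mu\tau_j\bigr)=o(N^2).\tag{2}$$

By (2), all macroscopic sets of observers give a macroscopic set $J$ the same rate of approval, up to $o(1)$. In particular, no such set is favored by its own members.

The idea of the derivation is as follows. A cleavage spreads more easily to players on one of its two sides, and the sides of different cleavages are independent. A common cleavage therefore competes disproportionately with itself, which protects the rare ones.

We start from the observation of [2] that (1) copies a column up to sign. Put $s_a(i)=\sigma_{ia}(0)$. At all times $\sigma_{ij}=\tau_js_{a_j}(i)$ for a *type* $a_j$ and a sign $\tau_j$. Initially $a_j=j$ and $\tau_j=1$, and a round sets $a_d\leftarrow a_r$ and $\tau_d\leftarrow s_{a_r}(d)$. Define
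$$f_a=\frac1N\sum_{j:a_j=a}1,\qquad g_a=\frac1N\sum_{j:a_j=a}\tau_j,\qquad G=\sum_ag_a,\qquad Q=\sum_ag_a^2,$$
so that $|g_a|\le f_a$. With $\langle\cdot\rangle$ denoting the average over players, let
$$Z(i)=1+\varepsilon\sum_ag_as_a(i),\qquad \bar Z=1+\varepsilon\mu G,\qquad A=\langle1/Z\rangle,\qquad B_a=\langle(s_a-\mu)/Z\rangle .$$

For the change $\Delta X$ of a quantity in one round, write $\mathcal DX=N\,\mathbb E\Delta X$ and $\mathcal VX=N^2\,\mathbb E(\Delta X)^2$. Expectations of one-round changes are always conditional on the past.

Donor $d$ adopts type $a$ with probability $(f_a+\varepsilon g_as_a(d))/Z(d)$, up to an error $O((f_a+\mathbf 1_{a_d=a})/N)$ caused by the condition $r\ne d$. Averaging over $d$ gives
$$\begin{aligned}
\mathcal Df_a&=(A-1)f_a+\varepsilon(\mu A+B_a)g_a+O(f_a/N),\\
\mathcal Dg_a&=(\varepsilon A-1)g_a+(\mu A+B_a)f_a+O(f_a/N).
\end{aligned}\tag{3}$$

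The state depends on the initial matrix, so we need estimates of $A$ and $B_a$ that hold in all states at once. Put $\delta=\sqrt{\log N/N}$.

**Lemma 1.** *Whp, every average $\langle s_{a_1}\cdots s_{a_n}\rangle$, for every $n\geq1$, is within $3\sqrt n\,\delta$ of its expectation. On this event, in every state,*
$$A=\bar Z^{-1}+O(|\varepsilon|\sqrt Q+\delta),\qquad 
B_a=-\varepsilon(1-\mu^2)g_a\bigl[\bar Z^{-2}+O(|\varepsilon|\sqrt Q)\bigr]+O(\delta).$$

*Proof.* By Hoeffding's inequality, the first assertion fails with probability at most $\sum_n2N^nN^{-9n/2}=o(1)$.

Expand $1/Z$ as a geometric series. Since $|\varepsilon|\sum_a|g_a|\le\varepsilon_0$, both $A$ and $B_a$ are within $O(\delta)$ of the expectations obtained by holding $g$ fixed and taking independent signs $s_b$ of mean $\mu$. Under that law, $Z$ has mean $\bar Z$ and variance at most $\varepsilon^2Q$. If $Z_\pm$ denotes $Z$ with $s_a=\pm1$, then
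$$\mathbb E\frac{s_a-\mu}Z=-\varepsilon(1-\mu^2)g_a\,\mathbb E\frac1{Z_+Z_-}.$$
The estimates follow because $|Z_\pm-Z|\le2|\varepsilon|\sqrt Q$ and $Z,Z_\pm\ge1-\varepsilon_0$. ∎

From now on we fix an initial matrix with this property. Its columns are distinct up to sign, so $M$ is the number of living types. Each column has $(p+O(\delta))N$ positive entries, which gives the final size ratio stated above.

We use the following standard exponential martingale estimates (compare [13]). For an adapted process $U$, call a round *restrained* if $\mathbb Ee^{\Delta U}\le1$.

**Lemma 2.** *(a) The probability that, within $t$ rounds, $U$ rises by $u$ along consecutive restrained rounds is at most $te^{-u}$. In particular, consider a rise of $X$ by $x$ along rounds in which $\mathcal DX\le-\alpha<0$, $\mathcal VX\le\beta$ and $N|\Delta X|\le\ell$. Its probability is at most $te^{-u}$ with*
$$u=Nx\min(\alpha/\beta,1/\ell).$$
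*We call $u$ the cost of the rise.*

*(b) Let $S$ be a stopping time, and stop $U$ at $S$ or when $U\le U_0-1$. Suppose that the stopped process is nonpositive, that $U_0\ge-u$ with $u=O(N)$, and that $\mathbb Ee^{\Delta U}\ge1+N^{-4}$ before stopping. Then $\mathbb P(S\le N^6)\ge e^{-u}/2$ for large $N$.*

*Proof.* For (a), apply the maximal inequality for nonnegative supermartingales from each starting round. For the special case take $U=N\min(\alpha/\beta,1/\ell)X$, and use $e^y\le1+y+y^2$ for $|y|\le1$.

For (b), the stopped process $e^{U_t}(1+N^{-4})^{-t}$ is a submartingale. Hence $e^{U_0}\le\mathbb P(S\le N^6)+e^{U_0-1}+e^{-N^2/2}$. ∎

We next separate slow and fast variables. Put $y_a=f_a+\varepsilon\rho g_a$, $z_a=g_a-\rho f_a$ and $\lambda'=\varepsilon(1-\mu\rho)$. From (3) and $q(\rho)=0$,
$$\begin{aligned}
\mathcal Dy_a&=(\lambda A-1)y_a+\varepsilon B_a(g_a+\rho f_a)+O(f_a/N),\\
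\mathcal Dz_a&=(\lambda'A-1)z_a+B_a(f_a-\varepsilon\rho g_a)+O(f_a/N).
\end{aligned}\tag{4}$$
The function $\bar Z-\lambda'=q(G)/(G-\rho)$ is affine in $G$ and at least $c$ at $G=\pm1$. Thus
$$\lambda'/\bar Z\le1-c.\tag{5}$$
This will make the $z_a$, and their sum $G-\rho$, relax quickly.

The slow variables are the shares $\pi_a=y_a/Y$, where $Y=\sum_by_b=1+\varepsilon\rho G$. They satisfy $\pi_a\asymp f_a$ and $1-\pi_a\asymp1-f_a$. Let $a^\pm$ and $\tau^\pm$ be the donor's new and old types and signs, and put $\omega^\pm=(1+\varepsilon\rho\tau^\pm)/Y$. Then
$$N\Delta\pi_a=(1+O(1/N))\bigl[\omega^+(\mathbf 1_{a^+=a}-\pi_a)-\omega^-(\mathbf 1_{a^-=a}-\pi_a)\bigr].\tag{6}$$
Consequently $\mathcal V\pi_a\le C\pi_a$. The event $a^-=a\ne a^+$ shows that $\mathcal V\pi_a\ge c\pi_a$ when $\pi_a\le3/4$. For living types, (4) gives
$$\mathcal D\pi_a=\pi_a\Bigl(R_a-\sum_b\pi_bR_b+O(1/N)\Bigr),\qquad R_a=\frac{\varepsilon B_a(g_a+\rho f_a)}{y_a}.\tag{7}$$

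**Lemma 3.** *There is $c_0>0$ with the following property. Suppose that $1/N\le\beta\le c_0$ and that $\mathcal D\pi_a\le\beta\pi_a$ before a stopping time $S$. Starting from $\pi_a=x\le1/2$, with probability at least $e^{-C\beta Nx}/2$, type $a$ dies or $S$ occurs within $N^6$ rounds.*

*Proof.* Take $U=-L\beta N\pi_a$ with a large constant $L\ge4$, and choose $c_0$ so that $|\Delta U|\le1$. While $U>U_0-1$ we have $\pi_a\le3/4$. As long as $a$ lives and $S$ has not occurred, the inequality $e^y\ge1+y+y^2/3$ for $|y|\le1$ gives
$$\mathbb Ee^{\Delta U}-1\ge(cL^2-L)\beta^2\pi_a\ge N^{-4}.$$
Apply Lemma 2(b). ∎

*Proof of the upper bound in Theorem 1(a).* By Lemma 1 and (7), we always have $\mathcal D\pi_a\le\beta\pi_a$ with $\beta=C(\varepsilon^2+\delta^2)$. If $\beta\le c_0$, repeated use of Lemma 3 on the rarest type gives $\mathbb ET\le2N^7e^{C\beta N}$.

Otherwise $\varepsilon^2\ge c$. A type with $j$ members gains one in the next round with probability at least $cj(N-j)/N^2$. The product of these numbers is at least $e^{-CN}$, so $\mathbb ET\le Ne^{CN}$. Markov's inequality finishes both cases. ∎

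The main step is to show that all shares stay small for a long time. Assume $p\ne1/2$ until the proof of Theorem 1(c). For a scale $h\in(0,1]$, put
$$\Lambda=\kappa Nh^2,\qquad H=\sum_a\pi_a^2,\qquad V=\sum_a\pi_a(\pi_a-H)^2.$$
Given $K$ and $\eta$, call a state *regular* if
$$\max_a\pi_a\le Kh,\qquad \max_a|z_a|\le\eta h,\qquad |G-\rho|\le\eta .$$
We work under the conditions
$$|\varepsilon|h\le\eta',\qquad \Lambda\ge(\log N)/\eta',\tag{8}$$
with $\eta$ and $\eta'$ small.

In a regular state, (8) gives $\delta\le C\sqrt{\eta'}\,|\varepsilon|h$ and $|\varepsilon|\sqrt Q\le C_K\sqrt{\eta'}$. We also have $\bar Z=\lambda+O(\eta)$, $f_a=\pi_a+O_K(\eta h)$, and
$$\frac{g_a(g_a+\rho f_a)}{y_a}=\frac{2\rho^2f_a}{1+\varepsilon\rho^2}+O(|z_a|).$$
Inserting these estimates and Lemma 1 in (7) yields
$$\mathcal D\pi_a=\gamma\pi_a(H-\pi_a+e_ah),\qquad \mathcal DH=\gamma(-2V+e_0h^2),\tag{9}$$
where $|e_a|,|e_0|\le C_K(\eta+\sqrt{\eta'})$. The second formula uses $\Delta H=2\sum_a\pi_a\Delta\pi_a+O(N^{-2})$, which also shows that $N|\Delta H|\le C\max_a\pi_a$.

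The leading drift in (9) is that of symmetric heterozygote advantage in population genetics, whose diffusion theory is classical [14,15]. We must control it in the actual chain, with a growing number of types and over superpolynomial times.

**Lemma 4.** *There is a constant $K$ such that, for every small $\eta>0$ and every sufficiently small $\eta'=\eta'(\eta)$, condition (8) implies that whp the state is regular at all rounds from $t_0=\lceil N\log\log\log N\rceil$ to $e^{3\Lambda}$.*

*Proof.* Put $F=\sum_af_a^2\ge1/N$. By (3), $\mathcal DF\le CF$. Hence $\mathbb EF\le(\log\log N)^C/N=o(h^2)$ up to round $t_0$. By (4), (5) and Lemma 1,
$$\mathcal D(G-\rho)^2\le-c(G-\rho)^2+C(\sqrt F+\delta).$$
At round $t_0$ we therefore have, whp, $\max_af_a=o(h)$ and $G-\rho=o(1)$.

Follow the process until regularity first fails. By Lemma 2(a), any $O(N)$ kinds of passage that each cost at least $4\Lambda$ are whp all absent up to round $e^{3\Lambda}$.

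If $z_a\ge\eta h/2$, then (4) and (5) give
$$\mathcal Dz_a\le-c\eta h+C_K(|\varepsilon|h^2+\delta h)\le-c\eta h/2,$$
while $\mathcal Vz_a\le C_Kh$. Reaching $\eta h$ thus costs at least $c_K\eta^2Nh$, which exceeds $4\Lambda$ for small $\eta'$. The same holds for $-z_a$. Summing (4) over $a$ gives a cost of at least $c\eta^2N\geq4\Lambda$ for $\pm(G-\rho)$.

It remains to bound the shares. Put $k=Kh/6$ with $K\geq6$. We may assume that $k\le1$ and that $|e_a|,|e_0|\le10^{-4}$. By (9), each of the following passages costs at least $c\gamma Nk^2$, with $c$ independent of $K$:

1. A share falls from $0.8k$ to $k/2$ while $H\ge k$.
2. $H$ rises by $k/20$ while $V\ge k^2/1000$.
3. A share rises from $5k$ to $6k$ while $H\le4k$.

For 1 and 3, use $\alpha=c\gamma k^2$, $\beta=Ck$ and $\ell=C$. For 2, use $\alpha=c\gamma k^2$, $\beta=Ck^2$ and $\ell=Ck$. Choose $K$ so large that these costs exceed $4\Lambda$, and exclude all three passages.

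Suppose that $H$ reaches $4k$, and consider the rounds since it was last at most $k$. As passage 2 is excluded, one of these rounds has $H\in[k,1.1k]$ and $V<k^2/1000$. By Chebyshev's inequality, the shares in $[0.8k,1.3k]$ then total at least $0.975$. There are thus at least $0.75/k$ of them, and they remain above $k/2$ because passage 1 is excluded.

At most $0.5/k$ shares can exceed $2k$. Hence at each later round of this period at least $0.25/k$ shares lie in $[k/2,2k]$. This forces $V\ge k^2/8$ whenever $H\ge3k$. The rise of $H$ from $3k$ to $4k$ would then contain passage 2, a contradiction.

Thus $H<4k$. Since passage 3 is excluded, no share reaches $6k=Kh$. ∎

*Proof of the lower bound in Theorem 1(a).* Fix $\eta,\eta'$ as in Lemma 4, and take the constant $h=\min(\eta',1/(2K))$. If (8) holds, then whp no share exceeds $1/2$ at round $\lfloor e^{3\Lambda}\rfloor$, so $\log T\ge c\varepsilon^2N$. If (8) fails, then $\varepsilon^2N=O(\log N)$. In both cases $T\ge N-1$, because a round removes at most one type. ∎

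We now turn to the sharp constants. Let $T_m$ be the first round with fewer than $m$ types, and take $h=1/m$. Assume $\Lambda\gg\log N$, and consider two settings:

- **(I)** $m\to\infty$, in which case we put $\chi=1$.
- **(II)** $m=2$ and $\varepsilon\to0$, in which case we put $\chi=2$.

**Lemma 5.** *In both settings, whp $\log T_m=(\chi+o(1))\Lambda$.*

*Proof.* Lemma 4 holds with $\eta$ and $\eta'$ tending to zero sufficiently slowly. The errors $e_a,e_0$ in (9) are then $o(1)$. We first show that in regular states
$$\mathcal V\pi_a=v\pi_a(1-\pi_a)+o(h).\tag{10}$$

In (II) this follows from (6), since $\omega^\pm=1+o(1)$, $\mathbb P(a^+=a\mid d)=\pi_a+o(1)$ and $v=2+o(1)$.

In (I), the terms $\pi_a$ in (6) and the event $a^+=a^-=a$ contribute $O(h^2)$. Moreover,
$$\mathbb E[(\omega^-)^2;\,a^-=a]=\frac{(1+\varepsilon^2\rho^2)f_a+2\varepsilon\rho g_a}{Y^2}=\frac v2\pi_a+o(h).$$
The formula for $\omega^+$ has $f_a+\mathcal Df_a$ and $g_a+\mathcal Dg_a$ in place of $f_a$ and $g_a$. Both drifts are $o(h)$ by (3), since $A=1/\lambda+o(1)$ and $\lambda\rho=\mu+\varepsilon\rho$. This proves (10).

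Fix a small $\zeta>0$. For a level $h_*\asymp h$, put $x=\pi_a-h_*$ and $W=\chi\kappa Nx^2$. Consider regular states with $|x|\ge\zeta h$ and $\zeta h\le\pi_a\le1-\zeta$. There $|\Delta W|=O(\kappa h)=o(1)$ and $\kappa Nx^2\to\infty$. A second-order expansion using (9) and (10) gives
$$\mathbb Ee^{\Delta W}-1=2\chi\kappa^2\,x\,\Gamma\,\mathcal V\pi_a,\qquad 
\Gamma=\chi x+\frac{H-\pi_a}{1-\pi_a}+o(h).\tag{11}$$
In (I), $\Gamma=H-h_*+o(h)$. In (II), the bound $H\le\pi_a^2+(1-\pi_a)^2$ gives $\Gamma\le1-2h_*+o(1)$.

*Lower bound in (II).* Take $h_*=1/2+2\zeta$. After $t_0$, the last surviving type must pass from share $1/2+3\zeta$ to $1-\zeta$. By (11) these rounds are restrained, and $W$ rises by $(2-O(\zeta))\Lambda$. Hence, for $t\le e^{3\Lambda}$,
$$\mathbb P(T_m\le t)\le o(1)+Nt\,e^{-(\chi-O(\zeta))\Lambda}.\tag{12}$$

*Lower bound in (I).* We have $H=o(h)$ at $t_0$ and $H>h$ at $T_m$. Consider the rounds before $T_m$ since $H$ was last at most $(1-3\zeta)h$. A rise of $H$ by $\zeta h/2$ while $V\ge\zeta^4h^2$ costs at least $c_\zeta\gamma Nh\gg\Lambda$, and can be excluded. Thus one of these rounds has
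$$(1-3\zeta)h\le H\le(1-2\zeta)h,\qquad V<\zeta^4h^2.$$
By Chebyshev's inequality, the shares in $[(1-4\zeta)h,(1-\zeta)h]$ then total at least $1-\zeta^2$. There are therefore more than $m$ of them, and one must vanish by $T_m$.

That share passes from $(1-5\zeta)h$ to $\zeta h$ while $H\ge(1-3\zeta)h$. With $h_*=(1-4\zeta)h$, we have $x<0<\Gamma$ during the passage, and $W$ rises by $(1-O(\zeta))\Lambda$. This again gives (12).

*Upper bound.* Start from any regular state with at least $m$ types. We make an attempt in three stages, and call it successful as soon as a type dies or regularity fails.

The first stage is needed only in (I). Wait until $H\le(1+\zeta)h$ or some living type has share at most $\zeta h$. Until then, for any fixed set of $m$ living types, (9) gives
$$\mathcal D\Bigl(\frac1m\sum\log\pi_a\Bigr)\ge\gamma(H-h-o(h))-\frac C{\zeta Nh}\ge\frac{\gamma\zeta h}2 .$$
This average has range $O(\log N)$. The expected wait is therefore $o(N^2)$, and the stage ends within $N^2$ rounds with probability at least $1/2$.

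The second stage is skipped if a living type already has share at most $\zeta h$. Otherwise choose $a$ with $\pi_a\le h$, put $h_*=(1+4\zeta)h$, and use
$$U=W-\chi\kappa Nh_*^2-\Phi .$$
Here $\Phi=2\zeta^{-2}\kappa N\,(H-(1+\zeta)h)_+^2$ in (I), and $\Phi=0$ in (II). Initially $\Phi=0$.

As long as $U>U_0-1$, we have $W>W_0-1$, which keeps $x\le-3\zeta h$. In (I) we also have $\Phi\le2\Lambda$, which keeps $H\le(1+2\zeta)h$. Thus $\Gamma\le-\zeta h$ in both settings. Until $\pi_a\le\zeta h$, (11) gives
$$\mathbb Ee^{\Delta W}-1\ge c_\zeta\kappa^2h^3.$$

The penalty $\Phi$ does not spoil this bound. In (I), $|\Delta\Phi|=O_\zeta(\kappa h^2)$ and $\mathbb E|\Delta W|=O(\kappa h^2)$. Since $\mathcal DH\le o(\gamma h^2)$ by (9),
$$\mathbb E\Delta\Phi\le o(\kappa^2h^3)+O_\zeta(\kappa h^2/N)=o(\kappa^2h^3).$$
Using $e^{\Delta U}\ge e^{\Delta W}(1-\Delta\Phi)$, we obtain $\mathbb Ee^{\Delta U}-1\ge c_\zeta\kappa^2h^3/2\ge N^{-4}$. By Lemma 2(b), within $N^6$ rounds $\pi_a$ reaches $\zeta h$ or the attempt succeeds, with probability at least $e^{-(\chi+C\zeta)\Lambda}/2$.

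In the third stage, apply Lemma 3 with $\beta=(K+1)\gamma h$ to a living type of share at most $\zeta h$. It gives success with probability at least $e^{-C\zeta\Lambda}/2$.

An attempt takes at most $3N^6$ rounds, and fewer than $N$ deaths are needed. The expected time from $t_0$ until $T_m$ or the failure of regularity is therefore at most $24N^7e^{(\chi+C\zeta)\Lambda}$. Whp regularity lasts until $e^{3\Lambda}$, so Markov's inequality gives $\log T_m\le(\chi+2C\zeta)\Lambda$ whp. Since $\zeta$ is arbitrary, this and (12) prove the lemma. ∎

*Proof of Theorem 1(b).* In setting (II), $T=T_2$ and $2\Lambda=\kappa N/2\sim2p(1-p)\mu^2\varepsilon^2N$. ∎

*Proof of Theorem 2.* Apply setting (I) with $m_\pm=\lfloor(1\pm\zeta)\sqrt{\kappa N/\log t}\rfloor$. Whp $T_{m_+}<t<T_{m_-}$, which gives the asymptotics of $M(t)$. Lemma 4 with $h=1/m_-$ also gives $\sum_af_a^2=o(1)$ at round $t$.

For every set $J$,
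$$\frac1N\sum_{j\in J}(\sigma_{ij}-\mu\tau_j)=\sum_aw_a\,(s_a(i)-\mu)$$
with coefficients $|w_a|\le f_a$. By Lemma 1, the mean square of this expression over $i$ is at most $\sum_af_a^2+O(\delta)=o(1)$. The Cauchy–Schwarz inequality gives (2). ∎

We finally treat unbiased initial trust, for which $\gamma=0$.

*Proof of Theorem 1(c).* Now $\mu=0$ and $\bar Z=1$. Summing the first line of (3) over $a$ gives $A-1=-\varepsilon\sum_bB_bg_b+O(1/N)$. Let $n\ge2$ be the number of living types. While $Q\le N^{-2/3}$, Lemma 1 gives
$$\begin{aligned}
\mathcal Dg_a&=-(1-\varepsilon(1-f_a)+o(1))\,g_a+O(\delta f_a),\\
|\mathcal Df_a|&\le C\bigl(g_a^2+\delta|g_a|+f_a(Q+\delta\sqrt{nQ}+1/N)\bigr).
\end{aligned}\tag{13}$$
In particular, $\mathcal Df_a=o(f_a)$ and $\mathcal DQ\le-cQ+C\delta^2$. Also $N|\Delta Q|\le CN^{-1/3}$, and initially $Q=1/N$. By Lemma 2(a), whp $Q\le N^{-2/3}$ for $\exp(cN^{1/3})$ rounds. We work before this bound fails.

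Choose the rarest type, write $f,g$ for its variables, and put $\Psi=g^2/(f+2/N)$. The second derivatives of $\Psi$ are $O(1/f)$, and $(f,g)$ changes with probability $O(f)$. While $0<f\le1.25/n$, (13) and the concavity of the square root give
$$\mathcal D\Psi\le-c\Psi+C(Q+\delta^2),\qquad \mathcal D\sqrt f\le C(\Psi+Q+\delta^2).$$
For a large constant $L$, the quantity $X=\sqrt f+L\Psi+L^2Q$ therefore satisfies $\mathcal DX\le C\delta^2$.

Since $g^2/f\le|g|\le N^{-1/3}$, the increments of $\Psi$ and $Q$ are $o(1/(N\sqrt f))$. With probability at least $cf$, the value of $f$ changes, and then $|\Delta\sqrt f|\ge1/(3N\sqrt f)$. Hence $\mathcal VX\ge c$ and $|\Delta X|\le2/\sqrt N$.

Take $U=-\theta X$ with $\theta=C_1\log N+10\sqrt n$, so that $|\Delta U|\le21$ for large $N$. At the start $\Psi\le\min(1/n,N^{-1/3})$, and thus $X_0\le(1+o(1))/\sqrt n$. It follows that $U_0\ge-C\log N$, and that $U>U_0-1$ keeps $f\le1.25/n$. For large $C_1$,
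$$\mathbb Ee^{\Delta U}-1\ge\frac\theta{N^2}(c\theta-C\log N)\ge N^{-2}.$$
By Lemma 2(b), with probability at least $N^{-C}$, a type dies or the bound on $Q$ fails within $N^6$ rounds. Repeating the argument and applying Markov's inequality gives $T\le N^{C'}$ whp. ∎

These results give the initial trust probability a second role. In [2] it fixes the sizes of the groups. With partner choice it also decides whether groups form in polynomial time, because unequal sides are what protect a rare cleavage. The exponential delay cannot be seen in simulations that start from equally many good and bad opinions.

Some questions remain open. For fixed $\varepsilon\ne0$ and $p\ne1/2$ we have determined the order of $\log T$, but not its leading constant. For $p=1/2$ we have not determined the degree of the polynomial. We have also kept the action rule and the preference common to all players, so their evolutionary stability is a separate problem.

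To conclude, under the Kandori norm with biased initial trust, any fixed preference $0<|\varepsilon|<1$ for meeting friends or enemies postpones the split into two groups for a time exponential in the population size, even though observation is perfect. On the intermediate time scales of Theorem 2, the society has many cross-cutting cleavages and no macroscopic in-group favoritism.

---

[1] M. A. Nowak and K. Sigmund, Nature **393**, 573 (1998).

[2] K. Oishi, T. Shimada, and N. Ito, Phys. Rev. E **87**, 030801(R) (2013); arXiv:1211.7164.

[3] M. Kandori, Rev. Econ. Stud. **59**, 63 (1992).

[4] S. Uchida and T. Sasaki, arXiv:1308.3025.

[5] A. Isagozawa, T. Shirakura, and S. Tanabe, arXiv:1603.04945.

[6] K. Oishi, S. Miyano, K. Kaski, and T. Shimada, Phys. Rev. E **104**, 024310 (2021).

[7] M. Bae, T. Shimada, and S. K. Baek, Phys. Rev. E **110**, L052301 (2024).

[8] P. J. Górski, K. Bochenina, J. A. Hołyst, and R. M. D'Souza, arXiv:2001.06573.

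[9] H. Levene, Am. Nat. **87**, 331 (1953).

[10] N. Masuda, N. Gibert, and S. Redner, Phys. Rev. E **82**, 010103 (2010).

[11] C. Borile, P. Dai Pra, M. Fischer, M. Formentin, and A. Maritan, arXiv:1311.4368.

[12] J. Tkadlec, K. Kaveh, K. Chatterjee, and M. A. Nowak, arXiv:2111.10890.

[13] B. Hajek, Adv. Appl. Probab. **14**, 502 (1982).

[14] M. Kimura and J. F. Crow, Genetics **49**, 725 (1964).

[15] N. Takahata, Proc. Natl. Acad. Sci. USA **87**, 2419 (1990).
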